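\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf A Redundancy Threshold for Finding Stationary Points under Byzantine Attack in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
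\maketitle

\begin{abstract}
A trusted server works with $N$ agents, up to $f$ of which are Byzantine, and seeks a stationary point of the aggregate cost of the honest agents. The costs are smooth and bounded below. They need not be convex or satisfy the Polyak-\L ojasiewicz condition. We determine, up to absolute constants, how much redundancy makes this problem tractable for gradient methods. Suppose that the aggregate gradients of any two groups of at least $N-r$ honest agents have norms within a factor $C$ of each other. If $r\geq100C^2f$, a deterministic method finds an $\epsilon$-stationary point in $\Ocal(C^4/\epsilon^2)$ rounds, which for fixed $C$ is the optimal fault-free order. If $2f\leq r\leq\min\{C^2f/200,N/16\}$, every method needs $(N/r)^{\Omega(f)}$ gradient evaluations in the worst case, and random guessing of faulty agents nearly matches this bound. The server in the first result performs an exhaustive search. A polynomial-time version works for $r\geq21C\sqrt{Nf}$, which is the same threshold up to constants when $r$ is proportional to $N$.
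\end{abstract}

\section{Introduction}

In federated learning, $N$ agents hold costs $q^i:\R^d\to\R$ and help a server optimize their sum. Some agents may be Byzantine: they know everything, collude, and send arbitrary messages. The server can then only hope to optimize the costs of the honest agents, and even this requires that these costs carry overlapping information. Gupta and Vaidya \cite{GV} identified the relevant condition, $2f$-redundancy, under which any $N-2f$ honest agents have the same aggregate minimizers as all of them.

The algorithm that proves this condition sufficient collects the entire cost functions and searches over subsets of agents. Gradient methods have needed more. Dutta, Doan and Reed \cite{DDR} analyze the comparative elimination (CE) filter for $L$-smooth nonconvex costs. They assume the Polyak-\L ojasiewicz (PL) condition with a constant $\mu$, and also $f/(N-f)\leq\mu/(3L)$. They then test the filter on costs that violate the PL condition, tracking gradient norms, but give no theory for that case. This raises the question studied here: can redundancy alone make nonconvex optimization fault-tolerant at the usual rate, and how much of it is needed?

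Let $\Hcal$ be the unknown set of honest agents, with $|\Hcal|\geq N-f$, and let $\Bcal$ be its complement. Both are fixed before the run. For nonempty $S\subseteq\Hcal$, write $Q^S=\sum_{i\in S}q^i$ and $q^S=Q^S/|S|$.

\textbf{Exact fault-tolerance problem}: Given any $\epsilon>0$, and whatever the agents in $\Bcal$ send, compute $\hat x$ such that
\begin{align}\label{eq:goal}
\|\nabla q^{\Hcal}(\hat x)\|\leq\epsilon.
\end{align}
The word exact means that no error floor is allowed. Since the goal is stationarity, we state redundancy in terms of stationarity. Throughout, $r$ is a positive integer with $2f\leq r<N$.

\begin{definition}[\textbf{$(r,C,\zeta)$-redundancy}]
A set $S\subseteq\Hcal$ is \emph{admissible} if $|S|\geq N-r$. For $C\geq1$ and $\zeta\geq0$, the honest costs are $(r,C,\zeta)$-redundant if
\begin{align}\label{eq:red}
\|\nabla Q^{S'}(x)\|\leq C\|\nabla Q^{S}(x)\|+N\zeta
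\end{align}
for all $x$ and all admissible $S,S'$.
\end{definition}

Our main interest is $\zeta=0$. Then all admissible groups have the same stationary points, and $C$ is the loss of accuracy in passing from one group to another. Conversely, suppose that the admissible sums are twice continuously differentiable and have the same stationary points, all nondegenerate. Then \eqref{eq:red} holds on each compact set with $\zeta=0$ and some finite $C$. The condition compares norms only, so the gradients of two admissible groups may point in opposite directions.

\noindent\textbf{The main contribution} is to show that, for smooth costs that are bounded below and $(r,C,0)$-redundant, the oracle complexity of \eqref{eq:goal} has a threshold at $r$ of order $C^2f$.
\begin{itemize}
\item If $r\geq100C^2f$, then $\Ocal(C^4/\epsilon^2)$ rounds suffice (Theorem~\ref{thm:upper}). The bound does not depend on $N$, $f$ or $d$. If $r\geq21C\sqrt{Nf}$, the server can also run in polynomial time, with $\Ocal(N/r)$ times as many rounds.
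\item If $r\leq\min\{C^2f/200,N/8\}$, then of the order of $(N/8r)^{f-100r/C^2}$ evaluations are necessary (Theorem~\ref{thm:lower}). For every $r\geq2f$, an expected overhead of the same form is sufficient (Theorem~\ref{thm:guess}).
\end{itemize}
Thus redundancy $r$ pays for about $r/C^2$ faults, and in the worst case the remaining faulty agents have to be guessed.

\subsection{Related work}

Redundancy of minimizers was introduced in \cite{GV} and made approximate in \cite{LGV}. The CE filter is analyzed under strong convexity in \cite{GDV} and under the PL condition in \cite{DDR}. A variant in \cite{DD} converges exactly with stochastic gradients. These three analyses need $f/(N-f)\leq\mu/(3L)$.

For general nonconvex costs, the guarantees known to us assume homogeneous data \cite{AELA} or a bound on the dispersion of the honest gradients \cite{KHJ,Fix,AGGPR,RWL,Sever}. Under $(G,B)$-dissimilarity, no method tolerates a faulty fraction above $1/(2+B^2)$ \cite{AGGPR}. Well below that fraction, a robust aggregator acts as an inexact gradient oracle for $q^\Hcal$ \cite{GDH}. Section~\ref{sec:examples} shows that our theorem recovers this range and its error up to constants. It also gives instances that our method solves and on which gradient descent fails with every robust aggregator in the sense of \cite{Fix}.

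Our proofs borrow several ideas. Condition \eqref{eq:red} resembles resilience \cite{SCV}, although it does not make the honest mean estimable. Examining the agents at a stationary point of their sum appears in \cite{Sever,Sattler}, and permanent removal based on history appears in \cite{AELA}. Our scores come from the Grothendieck--Pietsch factorization, whose use for discarding columns of a matrix we take from \cite{Tropp}. The charging rule is the primal-dual rule for covering problems \cite{BE}. Hiding a well from an oracle goes back to \cite{NY}; here the well must also preserve \eqref{eq:red} at every point.

\section{Federated gradient descent with Byzantine agents}\label{sec:alg}

Algorithm~\ref{alg} keeps a set $A$ of active agents. In each round, agent $i\in A$ reports a vector $g_i$, and a missing report counts as zero. We write $g_U=\sum_{i\in U}g_i$. The server descends along $g_A$ and protects itself in two ways.

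First, each agent has a \emph{budget} $b_i$, which bounds the decrease in cost that it may still claim. This stops the faulty agents from leading the server downhill forever.

Second, $g_A$ may be small only because faulty reports cancel honest ones. The server therefore computes a number $\omega$ that measures cancellation, and a probability vector $p$ on $A$ that locates it. If $\omega$ is small, it stops. Otherwise it adds to each agent's \emph{charge} $c_i$ in proportion to $p_i$, and removes the agents whose charge reaches one. Some honest agents are removed too, and redundancy covers this loss.

Let $\Gamma_U$ be the Gram matrix of $(g_i)_{i\in U}$, and define $\nu(U)\geq0$ by
\begin{align}
\nu(U)^2&=\max\{\langle\Gamma_U,Z\rangle: Z\succeq0,\ Z_{ii}\leq1\}\notag\\
&=\min\Big\{\sum_{i\in U}y_i:\diag(y)\succeq\Gamma_U\Big\}.\label{eq:nu}
\end{align}
Both programs are strictly feasible, so their values agree and are attained. Put $u=r-f$. We use one of two scoring rules, each with a constant $\gamma$.

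\emph{Exhaustive rule} ($\gamma=1$). Choose $U\subseteq A$ of size $\min\{u,|A|\}$ that maximizes $\nu(U)$, and let $y$ be optimal in \eqref{eq:nu}. Set $\omega=\nu(U)$. Set $p_i=y_i/\omega^2$ on $U$ and $p_i=0$ elsewhere.

\emph{Relaxed rule} ($\gamma=1+\sqrt{N/u}$). Let $\omega_*^2$ be the minimum of $\sum_{i\in A}y_i+u\lambda$ subject to
\begin{align}\label{eq:relaxed}
y\geq0,\quad\lambda\geq0,\quad\diag(y)+\lambda I\succeq\Gamma_A.
\end{align}
Compute a feasible pair whose value $\omega^2$ satisfies $0.99\,\omega\leq\omega_*$. Let $p$ be any probability vector with $p_i\geq y_i/\omega^2$. This takes polynomial time.

In both rules, $\omega=0$ if $A$ is empty or all reports vanish. The vector $p$ is then not needed.

\begin{algorithm}[!t]
\caption{Gradient Descent with Budgets and Charges}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $\tau=\epsilon/(32\gamma C^2)$, $\omega_0=\gamma N(30C\tau+20\zeta)$, $A=\{1,\dots,N\}$, $b_i=\Delta$, $c_i=0$.
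\For{$k=0,1,\dots$}
\State Send $\bar x_k$ and receive $g_i$ from each $i\in A$
\Repeat
\If{$\|g_A\|>N\tau$}
\State $h=-\tau g_A/(2L\|g_A\|)$
\State $b_i^+=b_i+\langle g_i,h\rangle+\tau^2/(4L)$ for $i\in A$
\If{$b_i^+\geq0$ for all $i\in A$}
\State $b\gets b^+$, \ $\bar x_{k+1}=\bar x_k+h$
\Else
\State Remove all $i$ with $b_i^+<0$ from $A$
\EndIf
\Else
\State Compute $(\omega,p)$ by the scoring rule
\State \textbf{if} $\omega\leq\omega_0$ \textbf{then return} $\hat x=\bar x_k$
\State $\theta=\min\{(1-c_i)/p_i:p_i>0\}$
\State $c_i\gets c_i+\theta p_i$ for $i\in A$
\State Remove all $i$ with $c_i=1$ from $A$
\EndIf
\Until{$\bar x_{k+1}$ is defined}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}

We use two assumptions besides redundancy. The server knows $L,\Delta,f,r,C$ and $\zeta$. All proofs for this section are in Section~\ref{appendix}.

\begin{assump}\label{as:smooth}
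Each honest cost has an $L$-Lipschitz gradient.
\end{assump}
\begin{assump}\label{as:gap}
Each honest cost satisfies $q^i(\bar x_0)-\inf q^i\leq\Delta$.
\end{assump}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and \ref{as:gap} hold, and let the honest costs be $(r,C,\zeta)$-redundant with
\begin{align}\label{eq:threshold}
r\geq100\gamma^2C^2f.
\end{align}
Suppose that every honest report satisfies $\|g_i-\nabla q^i(\bar x_k)\|\leq\tau/4$. Then Algorithm~\ref{alg} stops within
\begin{align}\label{eq:rounds}
K=1+4096\,\gamma^2C^4L\Delta/\epsilon^2
\end{align}
rounds, and its output satisfies
\begin{align}\label{eq:accuracy}
\|\nabla q^\Hcal(\hat x)\|\leq\epsilon+22\gamma C\zeta.
\end{align}
For the exhaustive rule, \eqref{eq:threshold} reads $r\geq100C^2f$. For the relaxed rule, it holds whenever $r\geq21C\sqrt{Nf}$.
\end{thm}

\begin{remark}
With $\zeta=0$, the theorem solves \eqref{eq:goal}. The individual gradients then vanish with $\epsilon$ as well, because $\|\nabla q^i\|\leq(1+C)\|\nabla Q^\Hcal\|$ for $i\in\Hcal$. For fixed $C$ and $\gamma$, the order $L\Delta/\epsilon^2$ is optimal in high dimension even for one fault-free cost \cite{CDHS}.
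\end{remark}

The theorem extends to the stochastic and PL settings considered in \cite{DDR}.

\begin{cor}\label{cor}
Let Assumptions~\ref{as:smooth} and \ref{as:gap}, $(r,C,0)$-redundancy and \eqref{eq:threshold} hold.

(a) Suppose that honest agents draw independent unbiased gradient samples of variance at most $\sigma^2$. Then \eqref{eq:goal} can be achieved with probability $1-\delta$ in $K$ rounds, using $\Ocal((1+\sigma^2/\tau^2)\log(NK/\delta))$ samples per agent per round.

(b) Suppose that gradients are exact, that $\|\nabla q^\Hcal\|^2\geq2\mu(q^\Hcal-\inf q^\Hcal)$ with $\mu>0$, and that each minimizer of $q^\Hcal$ minimizes every honest cost. After the first run, each restart halves the guaranteed bound on $\|\nabla q^\Hcal\|$ in $\Ocal(\gamma^2C^4L^2/\mu^2)$ rounds.
\end{cor}

Part (b) is a linear rate that requires no relation between $f/N$ and $\mu/L$. We next show that the order $C^2f$ in \eqref{eq:threshold} is necessary.

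\begin{thm}\label{thm:lower}
There is an absolute constant $L_0$ with the following property. Let $f\geq1$ and
\begin{align}\label{eq:below}
2f\leq r\leq\min\{C^2f/200,\ N/8\}.
\end{align}
Put $d=N$, $\bar x_0=0$, $L=L_0N^2$ and $\Delta=2N^2$. Consider a possibly randomized algorithm that accesses the costs only through their values and gradients, at no more than $T$ points in total, local steps included. Suppose that it achieves \eqref{eq:goal} for $\epsilon=1/4$ with probability at least $1/2$ on every $(r,C,0)$-redundant instance satisfying Assumptions~\ref{as:smooth} and \ref{as:gap}. Then
\begin{align}\label{eq:lower}
T+1\geq\frac12\Big(\frac{N}{8r}\Big)^{f-100r/C^2}.
\end{align}
This holds even if all honest costs have the same unique minimizer and $q^\Hcal$ satisfies the PL condition with $\mu=1/(33N^2)$.
\end{thm}

Here $L\Delta/\epsilon^2=\Ocal(N^4)$, so these instances are easy when $\Hcal$ is known. The last theorem shows that \eqref{eq:lower} has the right form.

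\begin{thm}\label{thm:guess}
Let $f\geq1$ and $2f\leq r<N$. Under Assumptions~\ref{as:smooth} and \ref{as:gap} and $(r,C,0)$-redundancy, a randomized method with exact gradients achieves \eqref{eq:goal} almost surely. Its expected number of rounds is at most
\begin{align*}
\Big(\frac{9N}{r}\Big)^{\max\{0,\,f-\lfloor r/(200C^2)\rfloor\}}\Big(2+\frac{2^{14}C^8L\Delta}{\epsilon^2}\Big).
\end{align*}
\end{thm}

\begin{remark}
At the classical level $r=2f$, with $C\geq20$ and $N\geq16f$, the right side of \eqref{eq:lower} is $\frac12(N/16f)^{(1-200/C^2)f}$. So $2f$-redundancy does not make the problem tractable, even when $C$ is an absolute constant.

These theorems count oracle calls, and the method of Theorem~\ref{thm:guess} also uses exhaustive search at the server. We do not know whether polynomial server time is possible for $r$ between the orders $C^2f$ and $C\sqrt{Nf}$. We have not optimized the constants or the powers of $C$ in the rates.
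\end{remark}

\section{Examples}\label{sec:examples}

We compare Algorithm~\ref{alg} with existing filters analytically.

\emph{Earlier conditions imply redundancy.} Suppose that, for some $E\geq0$, every $V\subseteq\Hcal$ with $|V|\leq r$ satisfies
\begin{align}\label{eq:small}
\|\nabla Q^V\|\leq\tfrac13\|\nabla Q^\Hcal\|+E.
\end{align}
The triangle inequality then gives $(r,2,3E/N)$-redundancy.

Under the hypotheses of \cite{DDR}, every honest gradient vanishes at the minimizer $x^*$. Hence $\|\nabla q^i(x)\|\leq L\|x-x^*\|\leq(L/\mu)\|\nabla q^\Hcal(x)\|$. This gives \eqref{eq:small} with $E=0$ for $r\leq\mu|\Hcal|/(3L)$.

The $(G,B)$-dissimilarity condition says that the honest average of $\|\nabla q^i\|^2$ is at most $G^2+(1+B^2)\|\nabla q^\Hcal\|^2$. By the Cauchy--Schwarz inequality, it gives \eqref{eq:small} with $E=G\sqrt{rN}$ for $r\leq|\Hcal|/(9+9B^2)$.

Now take $r=400f$ and the exhaustive rule. For costs bounded below, Theorem~\ref{thm:upper} tolerates faulty fractions of order $\mu/L$ and $1/(1+B^2)$, respectively. In the second case its error is $\epsilon+\Ocal(G\sqrt{f/N})$, which is the optimal order \cite{AGGPR}.

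\emph{Sensing with unequal gains.} Split $x$ into blocks $x_j$, and let $q^i(x)=\sum_jw_{ij}\phi_j(x_j)$. Here $w_{ij}\geq0$, and the $\phi_j$ are arbitrary nonnegative functions with Lipschitz gradients. These costs are $(r,C,0)$-redundant if every admissible group holds at least a $1/C$ share of the honest gain on each block.

For instance, take one block, an even $N$ and $f=1$. Give one honest agent gain $N-1$ and the other $N-2$ gain one. Then $r=N/2$ and $C=4$ are valid, so Theorem~\ref{thm:upper} applies for large $N$. The CE filter with one local step never moves on this instance. The faulty agent reports $-(N-2)\nabla\phi_1$, the filter discards the strong honest agent, and the remaining reports sum to zero.

\emph{Failure of robust aggregation.} Call a filter \emph{unanimous} if it returns $g$ whenever all reports, except possibly one, equal $g$. Every $(f,\kappa)$-robust aggregator of \cite{Fix} with $f\geq1$ is unanimous, since its squared error is bounded by a multiple of the variance of any $N-f$ reports. This class includes the trimmed mean, Krum and the geometric median.

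\begin{prop}
For every even $N\geq4$, there are $N$ nonnegative costs on $\R^2$ that have Lipschitz gradients and are $(N/2,45,0)$-redundant, with the following property. Even if all agents are honest, gradient descent from the origin with any unanimous filter and any step sizes has $\|\nabla q^\Hcal(\bar x_k)\|\geq1/\sqrt2$ for all $k$.
\end{prop}
\begin{proof}
Let $\psi$ be $1$-periodic, equal to $2\sin^2(\pi Nt)$ on $[0,1/N]$ and zero on $[1/N,1]$. Let $s$ be the periodic function with $s'=N\psi-1$ and $\min s=0$. Then $0\leq s\leq1$. Put $s_i(t)=s(t-i/N)$. Let $\beta(z)$ be $0$ for $z\leq-1/2$, $\cos^2(\pi z)$ on $[-1/2,0]$, and $1$ for $z\geq0$. Define
\begin{align*}
q^i(y,z)=\beta(z)s_i(y+z)+\tfrac12(z+1)^2.
\end{align*}
For $|S|\geq N/2$, let $s_S$ be the average of the $s_i$ over $S$. At most one shifted bump is nonzero at any point, so $-1\leq s_S'\leq3$. Also,
\begin{align*}
\nabla q^S=\beta s_S'\,(1,1)+(\beta's_S+z+1)\,(0,1).
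\end{align*}
For $z\leq-1/2$, this does not depend on $S$. For $z>-1/2$, its norm lies between $(z+1)/\sqrt2$ and $3\sqrt2+\pi+z+1\leq15.8(z+1)$. Group sizes differ by a factor of at most two, so \eqref{eq:red} holds with $C=45$.

On the line $z=0$, all agents except possibly one report $(-1,0)$. The iterates therefore stay on this line, where $\|\nabla q^\Hcal\|\geq1/\sqrt2$.
\end{proof}

In this example almost every agent improves at each step, while the agents take turns losing what they gained. The budgets in Algorithm~\ref{alg} record those losses.

\section{Appendix}\label{appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

Writing $Z$ in \eqref{eq:nu} as a Gram matrix gives
\begin{align}\label{eq:nuvec}
\nu(U)=\max_{\|v_i\|\leq1}\Big\|\sum_{i\in U}g_iv_i^T\Big\|_{\rm F}.
\end{align}
Hence $\nu$ is monotone and $\|g_U\|\leq\nu(U)$. We write $p(F)=\sum_{i\in F}p_i$.

\begin{lem}\label{lem:nu}
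(a) If $U\cap V=\emptyset$, then $\nu(U\cup V)^2\geq\nu(U)^2+\nu(V)^2$.

(b) Let $\nu(U)>0$, let $y$ be optimal in \eqref{eq:nu}, and put $p=y/\nu(U)^2$. Every $F\subseteq U$ satisfies
\begin{align*}
\nu(F)\leq\sqrt{p(F)}\,\nu(U),\quad\nu(U\setminus F)\geq(1-p(F))\nu(U).
\end{align*}

(c) $\nu(U)\leq\sqrt{\pi/2}\,\max_{s\in\{\pm1\}^U}\|\sum_{i\in U}s_ig_i\|$.
\end{lem}
\begin{proof}
For (a), use a block-diagonal $Z$. For the first claim of (b), restrict $y$ to $F$.

Raising diagonal entries of $Z$ does not lower its value, so some optimal $Z=XX^T$ has unit diagonal. With $Y=\diag(y)$, we have $\langle Y-\Gamma_U,Z\rangle=0$. Both matrices are positive semidefinite, so $\Gamma_UX=YX$. Let $X'$ be $X$ with the rows in $F$ set to zero. By Cauchy--Schwarz,
\begin{align*}
\sum_{i\in U\setminus F}y_i=\langle X',\Gamma_UX\rangle\leq\nu(U\setminus F)\,\nu(U).
\end{align*}
This is the second claim of (b).

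Part (c) is the $\pi/2$ theorem \cite{Nes}: if $\Gamma,Z\succeq0$ and $Z$ has unit diagonal, then $\langle\Gamma,Z\rangle\leq\frac\pi2\max_{s_i=\pm1}s^T\Gamma s$.
\end{proof}

For $S\subseteq A$, let $M(S)=\max\{\nu(V):V\subseteq S,\ |V|\leq u\}$. The next lemma says that a small set with a low score has a small sum, and that the cancellation persists without it.

\begin{lem}\label{lem:score}
Let $(\omega,p)$ come from either rule, with $\omega>0$. For $F\subseteq A$ with $|F|\leq f$, put $\xi=\sqrt{p(F)}+\sqrt{2f/u}$. Then
\begin{align}
\|g_F\|&\leq\min\{1,\xi\}\,\omega,\label{eq:score1}\\
\gamma M(A\setminus F)&\geq(0.99-\xi)\,\omega.\label{eq:score2}
\end{align}
\end{lem}
\begin{proof}
Consider the exhaustive rule. Since $f\leq u$, maximality of $U$ gives $\|g_F\|\leq\omega$. Lemma~\ref{lem:nu}(b) gives $\|g_{F\cap U}\|\leq\sqrt{p(F)}\,\omega$.

If $F\not\subseteq U$, then $|U|=u$. Let $V$ consist of the $f$ members of $U$ with the smallest scores, so that $p(V)\leq f/u$. The set $(U\setminus V)\cup(F\setminus U)$ has at most $u$ members. By maximality and Lemma~\ref{lem:nu}(a,b),
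\begin{align*}
\omega^2\geq(1-f/u)^2\omega^2+\nu(F\setminus U)^2.
\end{align*}
Thus $\|g_{F\setminus U}\|\leq\sqrt{2f/u}\,\omega$, and \eqref{eq:score1} follows. For \eqref{eq:score2}, use $M(A\setminus F)\geq\nu(U\setminus F)\geq(1-p(F))\omega$ and $p(F)\leq\xi$.

Now consider the relaxed rule. Restricting \eqref{eq:relaxed} to $F$ gives
\begin{align*}
\nu(F)^2\leq\sum_{i\in F}y_i+f\lambda\leq\min\{1,\,p(F)+f/u\}\,\omega^2.
\end{align*}
So $\nu(F)\leq\min\{1,\xi\}\omega$, which implies \eqref{eq:score1}.

By semidefinite duality, $\omega_*=\|\sum_{i\in A}g_iv_i^T\|_{\rm F}$ for some vectors with $\|v_i\|\leq1$ and $\sum_i\|v_i\|^2\leq u$. Sort $A\setminus F$ by decreasing $\|v_i\|$. Cut it into consecutive blocks $V_1,\dots,V_J$ of size $u$, the last possibly smaller. Let $a_j$ be the largest norm in $V_j$. Then $a_1\leq1$ and $ua_{j+1}^2\leq\sum_{i\in V_j}\|v_i\|^2$, so $\sum_{j\geq2}a_j^2\leq1$. Since $J-1\leq N/u$, we get $\sum_ja_j\leq\gamma$. By \eqref{eq:nuvec},
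\begin{align*}
0.99\,\omega\leq\nu(F)+\sum_ja_j\nu(V_j)\leq\xi\omega+\gamma M(A\setminus F).
\end{align*}
This is \eqref{eq:score2}.
\end{proof}

Redundancy now forces the faulty agents to carry a definite share of every charge.

\begin{lem}\label{lem:blame}
Under the hypotheses of Theorem~\ref{thm:upper}, suppose that $S=A\cap\Hcal$ is admissible, $\|g_A\|\leq N\tau$ and $\omega>\omega_0$. Then $p(A\cap\Bcal)>f/r$.
\end{lem}
\begin{proof}
By \eqref{eq:red} and the accuracy of the honest reports, every admissible $S'\subseteq\Hcal$ satisfies
\begin{align*}
\|\nabla Q^{S'}(\bar x_k)\|\leq C\|g_S\|+CN\tau/4+N\zeta.
\end{align*}
Take $V\subseteq S$ with $|V|\leq u$, and split it into $V^+$ and $V^-$. Both sets $\Hcal\setminus V^\pm$ have at least $N-f-u=N-r$ members, so they are admissible. Moreover, $g_{V^+}-g_{V^-}$ is within $N\tau/4$ of
\begin{align*}
\nabla Q^{\Hcal\setminus V^-}(\bar x_k)-\nabla Q^{\Hcal\setminus V^+}(\bar x_k).
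\end{align*}
Since $C\geq1$, Lemma~\ref{lem:nu}(c) gives
\begin{align}\label{eq:M}
M(S)\leq\sqrt{2\pi}\,\big(C\|g_S\|+CN\tau/2+N\zeta\big).
\end{align}

Let $F=A\cap\Bcal$ and suppose that $p(F)\leq f/r$. By \eqref{eq:threshold}, we have $u\geq0.99r$ and
\begin{align*}
\xi\leq\big(1+\sqrt{2/0.99}\big)\sqrt{f/r}\leq0.243/(\gamma C).
\end{align*}
By \eqref{eq:score1}, $\|g_S\|\leq N\tau+\xi\omega$. Combining this with \eqref{eq:score2} and \eqref{eq:M} yields
\begin{align*}
\big(0.99-\xi-\sqrt{2\pi}\gamma C\xi\big)\,\omega\leq\sqrt{2\pi}\,\gamma N\big(\tfrac32C\tau+\zeta\big).
\end{align*}
The bracket on the left is at least $0.13$, and $\sqrt{2\pi}/0.13<20$. Thus $\omega\leq\omega_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Number of rounds.} Each pass through the inner loop takes a step, returns, or removes an agent. So every round ends. The sum $\sum_{i\in A}b_i$ starts at $N\Delta$. Its terms stay nonnegative, so removals do not increase it. A step changes it by
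\begin{align*}
-\frac{\tau\|g_A\|}{2L}+\frac{|A|\tau^2}{4L}\leq-\frac{N\tau^2}{4L}.
\end{align*}
There are therefore at most $4L\Delta/\tau^2$ steps, which gives \eqref{eq:rounds}. This part of the proof holds for arbitrary reports.

\emph{Honest budgets.} We claim that $b_i\geq q^i(\bar x_k)-\inf q^i$ for every active honest agent. This holds initially by Assumption~\ref{as:gap}. Any proposed step has $\|h\|=\tau/(2L)$, so
\begin{align*}
q^i(\bar x_k+h)-q^i(\bar x_k)&\leq\langle g_i,h\rangle+\tfrac\tau4\|h\|+\tfrac L2\|h\|^2\\
&=b_i^+-b_i.
\end{align*}
Hence $b_i^+\geq q^i(\bar x_k+h)-\inf q^i\geq0$. The claim is preserved, and no honest agent is removed because of its budget.

\emph{Honest charges.} We show by induction over the charging operations that $A\cap\Hcal$ stays admissible. It is admissible initially. If it has been admissible so far, Lemma~\ref{lem:blame} applies to every charging operation up to and including the current one. In particular, there is no such operation when $f=0$. For $f\geq1$, each operation adds at most $r/f-1$ times as much charge to $\Hcal$ as to $\Bcal$. No charge exceeds one, so after the current operation
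\begin{align*}
\sum_{i\in\Hcal}c_i\leq\Big(\frac rf-1\Big)\sum_{i\in\Bcal}c_i\leq r-f.
\end{align*}
Every removed honest agent has charge one. Thus $|A\cap\Hcal|\geq(N-f)-(r-f)=N-r$.

\emph{Accuracy.} At termination, $S=A\cap\Hcal$ is admissible and $\|g_A\|\leq N\tau$. Also $\|g_{A\cap\Bcal}\|\leq\omega\leq\omega_0$. This follows from \eqref{eq:score1} if $\omega>0$, and all active reports vanish if $\omega=0$. Hence $\|\nabla Q^S(\hat x)\|\leq\frac54N\tau+\omega_0$. By \eqref{eq:red},
\begin{align*}
\|\nabla Q^\Hcal(\hat x)\|\leq\gamma N(31.25\,C^2\tau+21C\zeta).
\end{align*}
Dividing by $|\Hcal|\geq0.99N$ gives \eqref{eq:accuracy}.

Finally, let $r\geq21C\sqrt{Nf}$. Since $r<N$, we have $r\geq441f$, and so $ru\geq0.99r^2\geq400C^2Nf$. The relaxed rule has $\gamma^2\leq4N/u$, so \eqref{eq:threshold} holds.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
(a) We use the median trick of \cite{NY}. By Chebyshev's inequality, the mean of $1+\lceil576\sigma^2/\tau^2\rceil$ samples is within $\tau/12$ of the gradient with probability at least $3/4$. Each honest agent forms $J$ such means. By Hoeffding's inequality, more than half are this accurate, except with probability at most $e^{-J/8}$.

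The agent reports a mean that lies within $\tau/6$ of more than half of the $J$ means. On the good event, such a mean exists and is within $\tau/4$ of the gradient. Take $J=\lceil8\log(NK/\delta)\rceil$, and apply a union bound over agents and rounds.

(b) The PL condition implies that the set $X^*$ of minimizers is nonempty and that $\dist(x,X^*)\leq\|\nabla q^\Hcal(x)\|/\mu$ \cite{KNS}. If $\|\nabla q^\Hcal(x)\|\leq\epsilon$, smoothness therefore gives $q^i(x)-\inf q^i\leq L\epsilon^2/(2\mu^2)$ for all $i\in\Hcal$. Restart from $x$ with all agents active, this value of $\Delta$, and target $\epsilon/2$. By \eqref{eq:rounds}, the run takes at most $1+8192\gamma^2C^4L^2/\mu^2$ rounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $j=\lceil100r/C^2\rceil$, $t=f+1-j$ and $\rho=\sqrt j/4$. By \eqref{eq:below}, we have $1\leq j\leq f\leq r/2$ and $t\geq f-100r/C^2\geq f/2$.

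\emph{The instance.} Let $\Bcal$ be a uniformly random set of $f$ agents. Define
\begin{align*}
W_0&=\Big\{w\in\R^N:0\leq w_i\leq\tfrac{N}{N-r},\ \textstyle\sum_iw_i=N\Big\},\\
W&=\{w\in W_0:w_i=0\text{ for all }i\in\Bcal\}.
\end{align*}
For $w\in W_0$, the numbers $z_i=1-w_i(N-r)/N$ lie in $[0,1]$ and sum to $r$. So at most $2r$ coordinates of $w$ are at most $1/2$. Any two such vectors $z$ are within $\sqrt{2r}$ of each other, so
\begin{align}\label{eq:diam}
\diam W\leq\tfrac87\sqrt{2r}\leq1.62\sqrt r.
\end{align}

Let $a_i=Ne_i$, where $e_i$ is the $i$th coordinate vector. Let $w_S$ be the average of the $a_i$ over $S$. Then $w_S\in W$ for all admissible $S$. Put $x^*=w_\Hcal$ and $D(x)=\dist(x,W)$.

Let $\chi(s)$ be $0$ for $s\leq\rho$, $1$ for $s\geq2\rho$, and $\sin^2(\pi(s-\rho)/(2\rho))$ in between. For $i\in\Hcal$, define
\begin{align*}
m_i(x)&=N^2-\langle x-x^*,a_i-x^*\rangle,\\
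q^i(x)&=\tfrac12\|x-x^*\|^2+\chi(D(x))\,m_i(x)\\
&\quad+\tfrac12\|a_i-x^*\|^2-N^2.
\end{align*}
We call $\{D<2\rho\}$ the \emph{well}. Outside it, $q^i$ has the value and gradient of $\frac12\|x-a_i\|^2$, which does not depend on $\Bcal$. Each faulty agent $i$ follows the protocol with the cost $\frac12\|x-a_i\|^2$.

\emph{Regularity.} For $i\in\Hcal$, we have $\|a_i-x^*\|^2=N^2-N^2/|\Hcal|\leq N^2$. On the closure of the well, $\|x-x^*\|\leq\diam W+2\rho\leq2\sqrt r$, and hence $|m_i|\leq2N^2$.

Let $P$ be the projection onto $W$. Off $W$, the gradient of $D$ is the unit vector $n=(x-Px)/D$. It is $(2/\rho)$-Lipschitz on $\{D\geq\rho\}$. Since $\rho\geq1/4$, the gradient of $\chi\circ D$ is bounded and Lipschitz with absolute constants, and it vanishes outside the well. The product rule now gives Assumption~\ref{as:smooth} with $L=L_0N^2$.

Write $\chi$ for $\chi(D(x))$. Since $m_i\geq\frac12N^2-\frac12\|x-x^*\|^2$,
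\begin{align*}
q^i(x)-q^i(x^*)\geq\tfrac12(1-\chi)\|x-x^*\|^2+\tfrac12\chi N^2.
\end{align*}
So $x^*$ is the unique minimizer of every honest cost. The origin is outside the well, because $D(0)\geq\sqrt N$. Thus $q^i(0)=N^2/2$, while $q^i(x^*)\geq-N^2$. This gives Assumption~\ref{as:gap}.

\emph{Redundancy.} If $D(x)\leq\rho$, then $\nabla q^S(x)=x-x^*$ for every admissible $S$. If $D(x)>\rho$, then $\nabla q^S(x)=v_S+\lambda_Sn$, where
\begin{align*}
v_S&=x-\big((1-\chi)x^*+\chi w_S\big),\\
\lambda_S&=\chi'(D)\big(N^2-\langle x-x^*,w_S-x^*\rangle\big).
\end{align*}
The point subtracted from $x$ in $v_S$ lies in $W$. Hence $\langle v_S,n\rangle\geq D>\rho$ and $\|v_{S'}-v_S\|\leq\diam W$.

Where $\chi'(D)\neq0$, the inner product in $\lambda_S$ is at most $4r\leq N^2/2$ in absolute value. So $0\leq\lambda_{S'}\leq3\lambda_S$ for all admissible $S,S'$. It follows that
\begin{align}
\|\nabla q^S\|^2&\geq\|v_S\|^2+\lambda_S^2,\label{eq:gradlow}\\
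\|\nabla q^{S'}\|&\leq(1+\diam W/\rho)\|v_S\|+3\lambda_S.\notag
\end{align}
By \eqref{eq:diam}, $\diam W/\rho\leq6.5\sqrt{r/j}$. Cauchy--Schwarz and $r/j\geq2$ then give $\|\nabla q^{S'}\|\leq8\sqrt{r/j}\,\|\nabla q^S\|$. Passing from averages to sums costs a factor of at most $8/7$. Since $10\sqrt{r/j}\leq C$, the instance is $(r,C,0)$-redundant.

For $S=\Hcal$, we have $v_S=x-x^*$. By \eqref{eq:gradlow} and the case $D\leq\rho$,
\begin{align}\label{eq:eb}
\|\nabla q^\Hcal(x)\|\geq\|x-x^*\|\geq D(x)\quad\text{for all }x.
\end{align}
Also, $\chi>0$ only if $\|x-x^*\|>1/4$. Therefore
\begin{align*}
q^\Hcal(x)-q^\Hcal(x^*)&=\tfrac12\|x-x^*\|^2+\chi N^2\\
&\leq(\tfrac12+16N^2)\|x-x^*\|^2.
\end{align*}
Together with \eqref{eq:eb}, this gives the stated PL constant.

\emph{Finding the well.} Fix $x$ independently of $\Bcal$, and let $y$ be its projection onto $W_0$. The set $I=\{i:y_i\leq1/2\}$ does not depend on $\Bcal$ and has at most $2r$ members.

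Suppose that $x$ is in the well. Projection onto $W_0$ is nonexpansive and fixes $W$, so $\dist(y,W)<2\rho$. Hence $\sum_{i\in\Bcal}y_i^2<j/4$. Fewer than $j$ members of $\Bcal$ then lie outside $I$, which means that $|\Bcal\cap I|\geq t$. Since $t\geq f/2$, this event has probability at most
\begin{align*}
\binom ft\Big(\frac{2r}N\Big)^t\leq\Big(\frac{8r}N\Big)^t.
\end{align*}

Fix the random choices of the algorithm. Run it with all $N$ costs equal to $\frac12\|x-a_i\|^2$, stopping it if it attempts more than $T$ evaluations. Its query points and its output form a list of at most $T+1$ points that is independent of $\Bcal$.

If none of these points is in the well, the run on our instance is identical. By \eqref{eq:eb}, its output then has gradient norm at least $2\rho\geq1/2$. The probability of success is therefore at most $(T+1)(8r/N)^t$, which proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:guess}}
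\begin{proof}
Put $m=\lfloor r/2\rfloor$, $f'=\lfloor r/(200C^2)\rfloor$, $t=\max\{0,f-f'\}$ and $\epsilon'=\epsilon/(2C^2)$. The server repeats the following trial until it accepts a point.

It sets aside a uniformly random set $R$ of $m$ agents. On the other $N-m$ agents, it runs Algorithm~\ref{alg} from $\bar x_0$ with the exhaustive rule, fault bound $f'$, redundancy level $r-m$ and target $\epsilon'$. It then requests all $N$ gradients at the output $\hat x$. It accepts if there is a set of $N-f$ agents all of whose subsets $S$ of size $N-2f$ satisfy $\|g_S\|\leq CN\epsilon'$.

The bound \eqref{eq:rounds} holds for arbitrary reports, so each trial takes at most $2+2^{14}C^8L\Delta/\epsilon^2$ rounds.

If a point is accepted, one of the tested subsets is honest. It is admissible because $r\geq2f$. Then \eqref{eq:red} gives $\|\nabla Q^\Hcal(\hat x)\|\leq C^2N\epsilon'$. Since $|\Hcal|\geq N/2$, the point satisfies \eqref{eq:goal}.

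Suppose now that $|\Bcal\setminus R|\leq f'$. Every admissible set of the smaller system has at least $(N-m)-(r-m)=N-r$ members, so that system is $(r-m,C,0)$-redundant. Also $r-m\geq100C^2f'$. Theorem~\ref{thm:upper} gives $\|\nabla Q^{\Hcal\setminus R}(\hat x)\|\leq N\epsilon'$. The set $\Hcal\setminus R$ is admissible, so by \eqref{eq:red} any $N-f$ honest agents pass the test.

It remains to bound the probability of this event. Fix a set of $t$ agents that contains $\min\{t,|\Bcal|\}$ faulty ones. If $R$ contains this set, then $|\Bcal\setminus R|\leq f'$. Since $t\leq m$ and $m\geq r/3$, this happens with probability
\begin{align*}
\binom mt\Big/\binom Nt\geq\Big(\frac{m}{eN}\Big)^t\geq\Big(\frac r{9N}\Big)^t.
\end{align*}
The sets $R$ are independent, so the expected number of trials is at most $(9N/r)^t$.
\end{proof}

\end{document}
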